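# Iterations, restarts and failure probability of first-order methods for $\mathbb Z_2$ synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Fan and Wei showed that randomly initialized Approximate Message Passing (AMP) finds the signal in $\mathbb Z_2$ synchronization within $O(\log n)$ iterations, with probability $1-O(n^{-10})$. We determine how far this probability can be improved by methods based on matrix–vector products, at any fixed signal strength $\lambda>1$.

A run fails if none of its iterates has correlation $\delta$ with the signal. Suppose $R$ independent runs make $T\to\infty$ products each. If $RT=o(n)$ and $\delta<\sqrt{1-\lambda^{-2}}$ is fixed, the least possible probability that all of them fail is
$$\exp\big(-R(T\log\lambda-\tfrac12\log n)_++o(RT)\big).$$
Thus the guarantee $n^{-10}$ costs a single run $(10.5+o(1))\log n/\log\lambda$ iterations. For $\log n\ll T\ll n$ and $RT\sim\rho n$, we find the optimal failure exponent in the limit $\delta\to0$. It stops increasing at a finite value of $\rho$. Neither $e^{o(n)}$ restarts nor exact spectral initialization improves on its final value.

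## 1 Introduction

In $\mathbb Z_2$ synchronization one observes
$$M=\lambda vv^\top+W,$$
where $v$ is uniform on $\{\pm n^{-1/2}\}^n$. The symmetric noise $W$ has independent entries, distributed as $\mathcal N(0,1/n)$ above the diagonal and $\mathcal N(0,2/n)$ on it. For $\lambda>1$, spectrally initialized AMP attains the limiting Bayes risk (Deshpande et al., 2017; Montanari and Venkataramanan, 2021). Li et al. (2023) proved that a random start suffices, for $\lambda\le1.2$ and outside an event of probability $O(n^{-10})$. Chen et al. (2026) obtained guarantees of the same form for phase retrieval.

By comparison, AMP for linear regression concentrates exponentially in $n$ over a bounded number of steps (Rush and Venkataramanan, 2018). One might therefore suspect that $n^{-10}$ is an artifact of the analysis.

Existing lower bounds do not decide this. Optimality theorems for AMP (Celentano et al., 2020; Fu et al., 2026) concern the limiting mean squared error. Simchowitz et al. (2018) showed that finding a spherical spike takes $\Omega(\log n)$ products. Zhang (2026) located the threshold $\log n/(2\log\lambda)$ for polynomials in $M$ applied to a Gaussian vector. These results describe when success becomes likely, but not how fast failure can decay afterwards.

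### 1.1 This paper: the reliability of first-order methods

**The AMP algorithm.** Li et al. (2023) start from $x_1\sim\mathcal N(0,I/n)$ and $m_0=0$, and iterate
$$m_t=\frac{\tanh(\pi_tx_t)}{\|\tanh(\pi_tx_t)\|},\qquad x_{t+1}=Mm_t-b_tm_{t-1}.\tag{1}$$
Here $\pi_t^2=\max\{n(\|x_t\|^2-1),1\}$, and $b_t$ is the average derivative of the denoiser. The signal strength is $\alpha_{t+1}=\lambda\langle v,m_t\rangle$. The crossing time is $\varsigma=\min\{t:|\alpha_t|\ge\frac12\sqrt{\lambda^2-1}\}$.

**Runs and restarts.** A *run of length $T$* is a randomized procedure that submits $T$ unit vectors $z$, one at a time, and receives $Mz$. It may know $\lambda$, and its computation is unrestricted. It *fails* if every query has $|\langle v,z\rangle|<\delta$. For (1) with $\delta=\sqrt{\lambda^2-1}/(2\lambda)$, failure is the event $\varsigma>T+1$.

Let $p^\star(R,T,\delta)$ be the infimum, over all such procedures, of the probability that $R$ copies with independent seeds all fail on the same $M$.

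> *How small can the failure probability be for a given number of iterations and restarts? When does a random start become as reliable as a spectral one?*

### 1.2 Main contributions and technical challenges

Theorem 1 answers both questions with matching bounds. The main contribution is the lower bounds, which to our knowledge are the first sharp ones on the failure probability of arbitrary adaptive algorithms in this model. The matching algorithms are standard: Chebyshev iteration from a random start (Kuczyński and Woźniakowski, 1992), with oversampling (Halko et al., 2011).

The lower bounds face three obstacles.

- An unlucky initialization is not enough, because the algorithm can start afresh at any step. We suppress the signal throughout the run at a cost of $\log\lambda$ per query. The computation reflects an unstable pole $\lambda$ to $1/\lambda$, an idea from control theory (see Braslavsky et al., 2007).
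- The prior is discrete, so rotation invariance is unavailable. A query may even be a coordinate vector, whose overlap with $v$ cannot be reduced. Lemma 1 compares the cube with the Gaussian measure without assuming delocalized queries.
- Many restarts together can read the whole matrix. We condition on the top eigenvalue and on the overlap of its eigenvector with $v$, and analyze one run under that conditional law.

### 1.3 Notation

Put $\xi=\sqrt n\,v$. We write $\mathbb P_\lambda$ for the law of the model, so that under $\mathbb P_0$ the matrix $M=W$ is independent of $v$. Then
$$d\mathbb P_\lambda/d\mathbb P_0=\exp\big(n\lambda v^\top Mv/2-n\lambda^2/4\big).\tag{2}$$
For $\theta\ge2$, let $r(\theta)\ge1$ solve $r+1/r=\theta$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_*$ is the trace norm. A matrix is $o(1)$ if its spectral norm is. Constants $c,C>0$ may depend on fixed parameters, but not on $n,R,T$ or the run. All bounds are for large $n$.

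## 2 Main results

For $r\ge1$ and $\rho>0$, define
$$J(r)=\frac14\Big(r+\frac1r-\lambda\Big)^2-\frac1{4r^2}+\frac12\log\frac\lambda r,\qquad E(\rho)=\min_{1\le r\le\lambda}\{J(r)+\rho\log r\}.$$
Set $E(\infty)=J(1)$. Note that $J(\lambda)=0$ and $J'(r)=\frac12(r-\lambda)(1-r^{-2})$.

**Theorem 1.** *Fix $\lambda>1$, and let $T\to\infty$ with $T=o(n)$.*

**(a) (Sublinear work)** *For every fixed $\delta>0$ and every $R$,*
$$p^\star(R,T,\delta)\ge\exp\big(-R(T\log\lambda-\tfrac12\log n)_+-o(RT)\big).$$
*If $RT=o(n)$ and $\delta<\sqrt{1-\lambda^{-2}}$, this bound is attained up to a factor $e^{o(RT)}$.*

**(b) (Linear work and beyond)** *Suppose $T/\log n\to\infty$, $\log R=o(n)$ and $RT/n\to\rho\in(0,\infty]$. For every fixed $\delta>0$,*
$$p^\star(R,T,\delta)\ge e^{-nE(\rho)-o(n)}.$$
*For every $\varepsilon>0$ there is $\delta>0$ with $p^\star(R,T,\delta)\le e^{-n(E(\rho)-\varepsilon)}$.*

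**(c) (Spectral initialization)** *Suppose a run is also told the eigenvalues of $M$, and may spend a query to obtain any eigenvector, with a uniformly random sign. Take any $e^{o(n)}$ such runs of length $T$. They may differ and share seeds, but not answers. For every fixed $\delta>0$, they all fail with probability at least $e^{-nJ(1)-o(n)}$.*

*Conversely, for every $\varepsilon>0$ there is $\delta>0$ for which one such run of bounded length fails with probability at most $e^{-n(J(1)-\varepsilon)}$.*

**Remark 1 (Meaning of success).** A run need not know which query succeeded. This strengthens the lower bounds. In return, the algorithms for (b) and (c) produce lists of candidates. In (a), each run's estimate is its last query.

**The price of confidence.** By (a), a single run needs $(\kappa+\frac12+o(1))\log n/\log\lambda$ products to fail with probability at most $n^{-\kappa}$. No run of length $o(n)$ fails with probability $e^{-\Omega(n)}$, and this covers the whole time horizon of Li et al. (2023). Combined with two recursions from that paper, our bound shows that (1) is optimal down to the level $n^{-10}$.

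**Corollary 1.** *Fix $\lambda\in(1,1.2]$ and $\kappa\in(0,10]$. If $T=\lceil(\kappa+\frac12)\log n/\log\lambda\rceil$, then iteration (1) satisfies $\mathbb P_\lambda(\varsigma>T)=n^{-\kappa+o(1)}$.*

**Two causes of failure.** The data can imitate a weaker signal $r$, at cost $nJ(r)$. This is the known large deviation rate for the top eigenvalue (Maïda, 2007; Biroli and Guionnet, 2020). Each run can then miss that signal, at cost $T\log r$. The exponent $E(\rho)$ is the cheapest combination of the two.

**Saturation.** We have $E(\rho)=J(1)$ exactly when
$$\rho\ge\rho_c:=\max_{1<r\le\lambda}\frac{J(1)-J(r)}{\log r}.$$
Since $J'(1)=0$, the maximum is attained away from $1$, so $E$ has a corner at $\rho_c$. In the setting of (b), restarts therefore match the spectral exponent after $\rho_cn$ products in total, and not earlier. A Taylor expansion gives $\rho_c\sim\frac3{16}(\lambda-1)^2$ and $J(1)\sim\frac16(\lambda-1)^3$ as $\lambda\downarrow1$.

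## 3 Proof of Theorem 1

### 3.1 Preliminaries

**Concentration results.** Let $\Pi$ be a fixed orthogonal projection of rank at most $d$. Gaussian linearization and $\cosh t\le e^{t^2/2}$ give
$$\mathbb E\exp(\gamma\|\Pi\xi\|^2/2)\le(1-\gamma)^{-d/2},\qquad0<\gamma<1.\tag{3}$$

The spectrum of $W$ follows the semicircle law $\sigma$, with edges tending to $\pm2$. The top eigenvalue of $\mu vv^\top+W$ tends to $2$ for $0\le\mu\le1$, and to $\mu+1/\mu$ for $\mu>1$ (Féral and Péché, 2007). By Gaussian concentration, fixed deviations have probability at most $e^{-cn}$ for extreme eigenvalues. For normalized Lipschitz linear statistics they have probability at most $e^{-cn^2}$.

The top eigenvalue is convex in $\mu$, with derivative equal to the squared overlap. Hence the top eigenvector $u$ of $M$ has $\langle u,v\rangle^2\ge1-\lambda^{-2}-\varepsilon$ with probability $1-e^{-cn}$.

For $\theta\ge2$ and $r=r(\theta)$,
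$$\Omega(\theta):=\int\log(\theta-x)\,d\sigma(x)=\log r+\frac1{2r^2},\qquad\Omega'(\theta)=\frac1r.$$
The large deviation bound of Ben Arous et al. (2001) reads
$$\mathbb P_0(\lambda_{\max}(M)\ge\theta)\le\exp\big(-n(\theta^2/4-\Omega(\theta)-1/2)+o(n)\big).\tag{4}$$

**Transcripts.** To bound a single run, fix its seed and orthonormalize its queries, adding directions if necessary. This gives $Z=[z_1,\dots,z_T]$, whose span contains the queries. Let $\psi_k$ be the part of $Mz_k$ orthogonal to $z_1,\dots,z_k$, and put
$$\Psi=[\psi_1,\dots,\psi_T],\qquad N=Z^\top\Psi,\qquad D=\operatorname{diag}(z_k^\top Mz_k).$$
Then $N$ is strictly lower triangular and $MZ=\Psi+Z(N^\top+D)$. From now on $\Pi$ projects onto the span of $Z$ and $\Psi$.

Under $\mathbb P_0$, given the past, $\psi_k$ is a projected $\mathcal N(0,I/n)$ vector and $D_{kk}\sim\mathcal N(0,2/n)$. Fill in the missing coordinates with independent Gaussians, as in Li and Wei (2022). This writes $\Psi$ as an i.i.d. $\mathcal N(0,1/n)$ matrix minus $Z$ times a triangular $T\times T$ matrix with such entries.

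Gaussian norm bounds and a union bound over row sets $H$ now give a sequence $\varepsilon_n\to0$ such that
$$\|\Psi^\top\Psi-I\|+\|D\|+\max_{|H|\le\sqrt{nT}}\|\Psi_H\|\le\varepsilon_n$$
with $\mathbb P_0$-probability at least $1/2$. Call such transcripts *regular*. They satisfy $\|N\|\le1+o(1)$.

The transcript reveals all of $M$ except its block on $Z^\perp$. The revealed part of the signal is $\lambda(vv^\top-v'v'^\top)$, where $v'=(I-ZZ^\top)v$. By the chain rule, adaptivity does not change the likelihood. With $a=Z^\top\xi$, the likelihood ratio of the transcript and $\xi$ is therefore
$$\mathcal L=\exp\Big(\lambda a^\top\Psi^\top\xi+\frac\lambda2a^\top Da-\frac{\lambda^2}2\|a\|^2+\frac{\lambda^2}{4n}\|a\|^4\Big).\tag{5}$$

**Two lemmas.** Both are proved in Appendix A. Write $f_\Sigma(x)=(\det\Sigma)^{-1/2}\exp(x^\top(I-\Sigma^{-1})x/2)$, which has mean one under $\mathcal N(0,I)$.

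**Lemma 1.** *Let $\Pi$ be any orthogonal projection of rank at most $d$. Suppose $K^{-1}I\preceq\Sigma\preceq KI$ and $\Sigma-I=\Pi(\Sigma-I)\Pi$. For $h>0$, put*
$$H=\{i:\Pi_{ii}>h\},\qquad\Delta=\operatorname{tr}\big((\Sigma_{HH})^{-1}-I\big)+\log\det\Sigma_{HH}.$$
*Then, for $\xi$ uniform on the cube and $\omega\ge C_K$,*
$$\log\mathbb E\big[f_\Sigma(\xi)\mathbf 1\{\|\Pi\xi\|^2\le\omega d\}\big]\ge-\Delta-C_K(h+\omega^{-1})d-2.$$

**Lemma 2.** *Fix $r>1>r'\ge0$ and $\eta\in(0,\frac12)$. For a regular transcript, set*
$$\Theta=(r+r')I-rr'N,\quad Y=I-\Psi\Theta Z^\top,\quad B=Y^\top Y+\eta ZZ^\top,\quad\Gamma=I-YB^{-1}Y^\top.$$
*With constants independent of $\eta$,*
$$c\eta I\preceq B\preceq CI,\quad\det B\le(r^2+C\eta)^T,\quad0\preceq\Gamma\preceq I,\quad\operatorname{tr}\Gamma\le\frac{CT}{\log(1/\eta)}.$$
*Moreover, $(B^{-1})_{HH}=I-\Gamma_{HH}+o(1)$ whenever $|H|\le\sqrt{nT}$.*

### 3.2 Lower bounds on the failure probability

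The argument has four steps.

- We keep the signal hidden at cost $\log\lambda$ per query.
- We show that the last $\log n/(2\log\lambda)$ queries cost nothing, which gives (a).
- We repeat the first step with a lowered top eigenvalue, which gives (b) for finite $\rho$.
- We remove the outlier altogether, which gives (c) and the case $\rho=\infty$.

#### 3.2.1 Keeping the signal hidden

Let $\mathcal E_T$ be the event that the transcript is regular and $\|\Pi\xi\|^2\le2\omega T$. We claim that for every $\varepsilon>0$ there is a constant $\omega$ with
$$\mathbb P_\lambda(\mathcal E_T)\ge\lambda^{-T}e^{-\varepsilon T}.\tag{6}$$

Apply Lemma 2 with $r=\lambda$ and $r'=0$, and put $\Sigma=B^{-1}$. On regular transcripts the term $\eta\|a\|^2$ absorbs the $o(1)$ errors, so (5) gives
$$\mathcal L\ge\exp(\xi^\top(I-B)\xi/2)=(\det B)^{-1/2}f_\Sigma(\xi).$$
For fixed $h$, the set $H$ of Lemma 1 has at most $2T/h$ elements. By Lemma 2,
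$$cI\preceq\Sigma\preceq(C/\eta)I,\qquad\|\Sigma_{HH}-I\|_*\le\frac{CT}{\log(1/\eta)}+o(T),\tag{7}$$
where $c,C$ do not depend on $\eta$.

Since $1/t-1+\log t\le C|t-1|$ for $t\ge c$, the second bound also holds for $\Delta$. Choose $\eta$ small, then $h$ small and $\omega$ large. Lemma 1 yields
$$\mathbb E_\xi\big[f_\Sigma(\xi)\mathbf 1\{\|\Pi\xi\|^2\le2\omega T\}\big]\ge e^{-\varepsilon T/3}.\tag{8}$$
For small $\eta$ we also have $(\det B)^{-1/2}\ge\lambda^{-T}e^{-\varepsilon T/3}$. Under $\mathbb P_0$, the transcript is independent of $\xi$ and is regular with probability at least $1/2$. This proves (6).

#### 3.2.2 The final queries (Proof of the lower bound in (a))

This step is a version of the sequential information argument of Simchowitz et al. (2018). Fix $\gamma\in(0,1)$ and take $\sqrt T\le S\le T$. Let $\mathbb P'=\mathbb P_\lambda(\cdot\mid\mathcal E_S)$, where $\mathcal E_S$ refers to the first $S$ queries.

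Put $\beta_k=\mathbb E'\sum_{j\le k}\langle\xi,z_j\rangle^2$. Let $\mathcal K_k$ be the relative entropy of $\mathbb P'$ with respect to $\mathbb P_0$, restricted to $\xi$ and the first $k$ answers. By (5) and (6), $\mathcal K_S$ and $\beta_S$ are at most $CT$.

After step $S$, the answers have the same transition laws as under $\mathbb P_\lambda$. By (5), answer $k$ then adds at most $\frac{\lambda^2}2\mathbb E'\langle\xi,z_k\rangle^2$ to the relative entropy. Hence $\mathcal K_k\le CT+\lambda^2\beta_k/2$ for $k\ge S$.

The first $k$ answers determine $z_1,\dots,z_{k+1}$. The entropy inequality and (3) therefore give $\gamma\beta_{k+1}/2\le\mathcal K_k+CT$. Iterating,
$$\beta_T\le C_1T(\lambda^2/\gamma)^{T-S},$$
with $C_1$ independent of $S$.

Choose the least $S\ge\sqrt T$ for which the right side is at most $\delta^2n/2$. It exists because $T=o(n)$, and it satisfies
$$S\log\lambda\le(T\log\lambda-\tfrac12\log n)_++\tfrac T2\log(1/\gamma)+o(T).$$
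By Markov's inequality, the run fails with $\mathbb P'$-probability at least $1/2$. Its failure probability under $\mathbb P_\lambda$ is thus at least $\frac12\lambda^{-S}e^{-\varepsilon S}$. Letting $\varepsilon\to0$ and $\gamma\to1$ settles the case $R=1$.

For general $R$, let $\phi(M,v)$ be the failure probability of one run given $(M,v)$. All runs fail with probability $\mathbb E\phi^R\ge(\mathbb E\phi)^R$. ∎

#### 3.2.3 Lowering the top eigenvalue (Proof of the lower bound in (b), $\rho<\infty$)

Define a law $\mathbb Q_{\theta,q}$ as follows. Draw $v$ from the prior, and draw $u$ uniformly among unit vectors with $\langle u,v\rangle=\sqrt q$. With $P=I-uu^\top$, set
$$M=\theta uu^\top+P(\lambda vv^\top+W)P.$$
The restriction $M^\perp$ to $u^\perp$ has a spike of strength $\mu=\lambda(1-q)$.

Fix $\theta>2$ and $q\in(0,1)$ with $\mu<1$. We claim that, for every $\varepsilon>0$ and suitable $\omega$,
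$$\mathbb Q_{\theta,q}(\mathcal E_T)\ge r(\theta)^{-T}e^{-\varepsilon T}.\tag{9}$$

Use Lemma 2 with $r=r(\theta)$ and $r'=1/r$, so that $\Theta=\theta I-N$. Put $F=(M-\theta I)Z$, $Y_\mu=I-\mu\Psi Z^\top$ and $d=\operatorname{rank}\Pi$. In the range of $\Pi$, define
$$s=\Pi\xi,\qquad y=\sqrt n\,\Pi u,\qquad x=(s-\sqrt q\,y)/\sqrt{1-q}.$$

**Lemma 3.** *Restrict to regular transcripts and $\|s\|^2+\|y\|^2=O(T)$. Under $\mathbb Q_{\theta,q}$, the joint law of the transcript, $\xi$ and $y$ equals $\mathbb P_0\otimes dy$ multiplied by*
$$(2\pi)^{(T-d)/2}(1-q)^{-d/2}\,\boldsymbol\delta_0(F^\top y)\exp\big(\tfrac12\|s\|^2-\tfrac12\|Yy\|^2-\tfrac12\|Y_\mu x\|^2+o(T)\big),$$
*where $\boldsymbol\delta_0$ is the Dirac mass at $0\in\mathbb R^T$.*

The proof is in Appendix A.3.

**Proof of (9).** Replace $\|Yy\|^2$ by the larger quantity $y^\top By$. The factors in $y$ and $x$ then describe independent Gaussians with covariances
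$$\Sigma_1=B^{-1}-B^{-1}F(F^\top B^{-1}F)^{-1}F^\top B^{-1},\qquad\Sigma_2=(Y_\mu^\top Y_\mu)^{-1}.$$
We have $\det Y_\mu=1$ and $s=\sqrt q\,y+\sqrt{1-q}\,x$. Leaving out the $o(T)$ term, the integral over all $y$ is therefore
$$\big(\det B\cdot\det(F^\top B^{-1}F)\big)^{-1/2}f_\Sigma(\xi),\qquad\Sigma=q\Sigma_1+(1-q)\Sigma_2.\tag{10}$$
Given $s$, the Gaussian $y$ has bounded covariance and a mean of norm $O(\|s\|)$. So when $\|s\|^2\le2\omega T$, at least half of the integral comes from $\|y\|^2=O(T)$, where Lemma 3 applies.

On regular transcripts $F=Y^\top\Psi+o(1)$. Also $Z^\top F=N+N^\top+D-\theta I$ has least singular value at least $\theta-2-o(1)$. Hence
$$cI\preceq F^\top B^{-1}F=\Psi^\top(I-\Gamma)\Psi+o(1)\preceq(1+o(1))I,$$
with $c$ independent of $\eta$. The prefactor in (10) is thus at least $(r^2+C\eta)^{-T/2}e^{-o(T)}$.

It remains to check (7) for this $\Sigma$. Since $\mu<1$, we have $cI\preceq\Sigma_2\preceq CI$. Together with $0\preceq\Sigma_1\preceq B^{-1}$, this gives the first bound.

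The rows of $Y$ and $Y_\mu$ indexed by $H$ agree with those of $I$ up to $o(1)$. Therefore
$$(\Sigma_2)_{HH}=I+o(1),\qquad(B^{-1}F)_H=-(\Gamma\Psi)_H+o(1).$$
It follows that $\|(\Sigma_1)_{HH}-I\|_*\le C\operatorname{tr}\Gamma+o(T)$, which gives the second bound. Hence (8) holds, and (9) follows.

**From (9) to the theorem.** Under $\mathbb P_0$, the top eigenpair $(\theta,u)$ and the matrix $M^\perp$ have density
$$e^{n/2+o(n)}e^{-n\theta^2/4}\det(\theta I-M^\perp)\mathbf 1\{M^\perp\prec\theta I\}.$$
The reference measure is $d\theta$, the uniform law of $u$, and the law of $W$ restricted to $u^\perp$. This is the GOE eigenvalue density with its largest point separated out.

Multiply by (2), and note that $q=\langle u,v\rangle^2$ has density $(1-q)^{n/2}e^{o(n)}$. Locally uniformly in $(\theta,q)$, we obtain
$$d\mathbb P_\lambda=e^{nG(\theta,q)+o(n)}\det(\theta I-M^\perp)\mathbf 1\{M^\perp\prec\theta I\}\,d\mathbb Q_{\theta,q}\,d\theta\,dq,$$
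$$G(\theta,q)=\frac12-\frac{\theta^2}4+\frac{\lambda\theta q}2-\frac{\lambda^2-\mu^2}4+\frac12\log(1-q).$$

Fix $r\in(1,\lambda]$. At $\theta=r+1/r$ and $q=1-1/(\lambda r)$ we have $\mu=1/r<1$, and substitution gives $G+\Omega=-J(r)$.

For $(\theta,q)$ near this point, let $\mathcal G$ be the event that $M^\perp\prec\theta I$ and $\det(\theta I-M^\perp)\ge e^{n(\Omega(\theta)-\varepsilon)}$. Then $\mathbb Q_{\theta,q}(\mathcal G^c)\le e^{-cn}$. A run fails on $\mathcal E_T$, because $T=o(n)$. By Jensen's inequality and (9),
$$\mathbb E_{\mathbb Q_{\theta,q}}[\phi^R\mathbf 1_{\mathcal G}]\ge\big(r(\theta)^{-T}e^{-\varepsilon T}-e^{-cn}\big)^R.$$
This holds eventually at each point of a small neighborhood, and hence on half of its area for large $n$. Integrating gives
$$\mathbb E_\lambda\phi^R\ge\exp\big(-n(J(r)+\rho\log r+C\varepsilon)\big).$$
Let $\varepsilon\to0$ and optimize over $r$, using continuity at $r=1$. ∎

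#### 3.2.4 Removing the outlier (Proof of the lower bound in (c))

We hide $v$ in a large top eigenspace, following the quiet planting idea of Bandeira et al. (2020). Under $\mathbb P_0$, write $M=U\Lambda U^\top$ with $U$ Haar distributed, and put $\tilde v=U^\top v$. Let $\bar\Lambda=\operatorname{diag}(\bar\lambda_i)$ list the semicircle quantiles in decreasing order. Then $\|\Lambda-\bar\Lambda\|\to0$ in probability.

Fix $\varepsilon>0$. Let $\Sigma$ be diagonal, with $\Sigma_{ii}=1/(\lambda(2-\bar\lambda_i))$ for $i>\varepsilon n$. Give its other entries the common value that makes $\operatorname{tr}\Sigma=n$. This value has order $1/\varepsilon$, because $\Omega'(2)=1<\lambda$.

Let $\mathcal A$ consist of the unit vectors $x$ with
$$|x^\top\Sigma^{-1}x-1|\le n^{-1/3},\qquad|x^\top\bar\Lambda x-\tfrac1n\operatorname{tr}\bar\Lambda\Sigma|\le n^{-1/3}.$$
The direction of a $\mathcal N(0,\Sigma)$ vector lies in $\mathcal A$ with probability $1-o(1)$. Its density with respect to the uniform law is $(\det\Sigma)^{-1/2}(x^\top\Sigma^{-1}x)^{-n/2}$. Hence
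$$\mathbb P_0(\tilde v\in\mathcal A)=(\det\Sigma)^{1/2}e^{o(n)}.$$

Let $A,A'$ have $o(n)$ orthonormal columns. For $\|y\|^2\le\frac12$ and $0\le t\le1$, Appendix A.4 shows that
$$\mathbb P_0\big(\tilde v\in\mathcal A,\ \|A'^\top\tilde v\|\ge t\ \big|\ A^\top\tilde v=y\big)\le(\det\Sigma)^{1/2}e^{\frac n2(\|y\|^2+\|y\|^4-t^2/\|\Sigma\|)+o(n)}.\tag{11}$$

We may decrease $\delta$ so that $\delta^2\le1/(2\|\Sigma\|)$. Given $\Lambda$, a run can be simulated by $2T$ products with $U$ or $U^\top$. After orthonormalization, $k$ such products reveal a frame $A_k=[a_1,\dots,a_k]$ and its image $UA_k$. At step $k$ the run chooses one of $a_k$ and $Ua_k$, and learns the other.

Put $y_k=A_k^\top\tilde v=(UA_k)^\top v$. Given the history up to step $k$, $v$ is still uniform on the cube. Given $v$ as well, $\tilde v$ is uniform among unit vectors with $A_k^\top\tilde v=y_k$. Since $\|y_k\|\le1$, (3) with $1-\gamma=2T/n$ gives
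$$\mathbb E_0e^{n\|y_k\|^2/2}\le e^{o(n)}.\tag{12}$$

Success requires $\|y_{k-1}\|<\delta\le\|y_k\|$ for some $k$. Condition on $v$ and the history before step $k$, and use (11) with $A=A_{k-1}$.

- If the run chooses $a_k$, take $A'=A_k$ and $t=\delta$. Then average using (12).
- If it chooses $Ua_k$, then $y_k$ is already determined. Take $A'=A_{k-1}$ and $t=\|y_{k-1}\|<\delta$. Then use $\mathbb P_0(\|y_k\|\ge\delta)\le e^{-n\delta^2/2+o(n)}$, which follows from (12).

Both cases give the bound $(\det\Sigma)^{1/2}\exp(\frac n2(\delta^4-\delta^2/\|\Sigma\|)+o(n))$. Summing over $k$,
$$\mathbb P_0(\text{the run succeeds}\mid\tilde v\in\mathcal A)\le e^{-n\delta^2/(4\|\Sigma\|)+o(n)}.$$
By a union bound, all $e^{o(n)}$ runs fail with conditional probability $1-o(1)$. Using (2),
$$\frac1n\log\mathbb P_\lambda(\text{all fail})\ge\frac\lambda{2n}\operatorname{tr}\bar\Lambda\Sigma-\frac{\lambda^2}4+\frac1{2n}\log\det\Sigma-o(1).$$

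Let $n\to\infty$ and then $\varepsilon\to0$. Then $\frac1n\operatorname{tr}\bar\Lambda\Sigma\to2-1/\lambda$ and $\frac1n\log\det\Sigma\to-\log\lambda-\frac12$. The right side tends to $-J(1)$. This also proves the lower bound in (b) for $\rho=\infty$. ∎

### 3.3 Matching upper bounds

Fix $\zeta>0$ and integers $b\ge k\ge1$. Let $p$ be the first-kind Chebyshev polynomial of degree $\ell=\lfloor(T-k)/b\rfloor$, rescaled to $\mathcal I=[-2-\zeta,2+\zeta]$. Then $|p|\le1$ on $\mathcal I$, and $p(\theta)\ge\frac12r(\frac{2\theta}{2+\zeta})^\ell$ for $\theta>2+\zeta$.

The run draws an $n\times b$ standard Gaussian matrix $X$ and computes $p(M)X$. It then queries the top $k$ left singular vectors of that matrix.

Suppose $M$ has at most $k$ eigenvalues outside $\mathcal I$. Let $w$ be a unit vector spanned by eigenvectors with eigenvalues at least $\theta>2+\zeta$. We claim that, for fixed $\tau>0$, $w$ lies within $\tau/2$ of the span of the last $k$ queries, except with probability at most
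$$C\big(\sqrt n/p(\theta)\big)^{b-k+1}+e^{-n}.\tag{13}$$

To see this, let the columns of $V$ be the eigenvectors with eigenvalues outside $\mathcal I$. Let $s_0$ be the least singular value of $V^\top X$. Each row of $V^\top X$ lies at a $\chi$-distributed distance from the span of the others, with at least $b-k+1$ degrees of freedom. Hence $\mathbb P(s_0\le t)\le Ct^{b-k+1}$.

Solve $V^\top p(M)Xa=V^\top w$ with $\|a\|\le1/(s_0p(\theta))$. Then $\|p(M)Xa-w\|\le\|X\|\|a\|$. Also, the $(k+1)$-st singular value of $p(M)X$ is at most $\|X\|$. The distance in question is therefore at most $2\|X\|/(s_0p(\theta))$. Since $\|X\|\le C\sqrt n$ with probability $1-e^{-n}$, (13) follows.

**Part (a).** Take $b=k=1$, and let $w$ be the top eigenvector. For small $\tau$, the following hold with probability $1-e^{-cn}$: only the top eigenvalue lies outside $\mathcal I$, it exceeds $\lambda+1/\lambda-\zeta$, and $|\langle w,v\rangle|\ge\delta+\tau$. For $\zeta$ small in terms of $\varepsilon$, (13) gives
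$$p^\star\le\min\{1,C\sqrt n(\lambda-\varepsilon)^{-T}\}^R+e^{-cn}.$$
The last term is negligible when $RT=o(n)$. Let $\varepsilon\to0$.

**Parts (b) and (c).** Let $\mathcal B$ be the event that $\|M\|\le C_0$ and at most $k$ eigenvalues lie outside $\mathcal I$. The average of the top $j$ eigenvalues of $W$ has mean at most $2$ and is $j^{-1/2}$-Lipschitz in Frobenius norm. So the $j$-th largest eigenvalue exceeds $2+\zeta$ with probability at most $e^{-nj\zeta^2/4}$. By symmetry and interlacing, $\mathbb P_\lambda(\mathcal B^c)\le e^{-nJ(1)}$ for large $C_0=C_0(\lambda)$ and $k=k(\lambda,\zeta)$.

Let $\theta_*$ be the largest $t$ with $\|\mathbf 1_{[t,\infty)}(M)v\|\ge\tau$. On $\mathcal B\cap\{\theta_*\le t\}$, where $t\ge2$,
$$v^\top Mv\le v^\top\min(M,t)\,v+C_0\tau^2.$$
Put $L=\lambda\big((t+\zeta)I-\min(\Lambda,t)\big)\succ0$. Since $a\ge1+\log a$ for $a>0$, a uniform unit vector $\tilde v$ satisfies
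$$\mathbb E\,e^{-n\tilde v^\top L\tilde v/2}\le e^{-n/2}\,\mathbb E(\tilde v^\top L\tilde v)^{-n/2}=e^{-n/2}(\det L)^{-1/2}.$$
Outside an event of $\mathbb P_0$-probability $e^{-cn^2}$, we have $\frac1n\log\det L\ge\log\lambda+\Omega(t)$. That event is negligible, because (2) is at most $e^{Cn}$ on $\mathcal B$.

Now use (2), (4) and $\lambda_{\max}(M)\ge\theta_*$. For small $\zeta,\tau$ and $2\le\theta\le C_0$,
$$\begin{aligned}\frac1n\log\mathbb P_\lambda\big(\mathcal B,\ \theta<\theta_*\le\theta+\zeta\big)&\le\frac{\lambda\theta-1-\log\lambda-\Omega(\theta)}2-\frac{\lambda^2}4-\Big(\frac{\theta^2}4-\Omega(\theta)-\frac12\Big)+\varepsilon\\&=-J(r(\theta))+\varepsilon.\end{aligned}$$
The same argument without (4) gives $\mathbb P_\lambda(\mathcal B,\ \theta_*\le2+2\zeta)\le e^{-n(J(1)-\varepsilon)}$.

Set $\delta=\tau/(2\sqrt k)$. On $\mathcal B\cap\{\theta_*>2+2\zeta\}$, one of the top $k$ eigenvectors has overlap at least $\delta$. Requesting and then querying them proves the upper bound in (c).

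For (b), divide $(2+2\zeta,C_0]$ into intervals $(\theta,\theta+\zeta]$. When $\theta_*$ lies in one of them, apply (13) with $w$ proportional to $\mathbf 1_{[\theta,\infty)}(M)v$, so that $\langle v,w\rangle\ge\tau$. Since $\log n=o(T)$, each run fails with conditional probability at most
$$\exp\Big(-(1-k/b)\,T\log r\big(\tfrac{2\theta}{2+\zeta}\big)+o(T)\Big).$$
Take $\zeta$ small and $b/k$ large. Raising this bound to the power $R$ and summing over the intervals gives $p^\star\le e^{-n(E(\rho)-3\varepsilon)}$. ∎

## 4 Discussions

The polynomial failure probability of Li et al. (2023) is unavoidable for every method that uses $O(\log n)$ matrix–vector products. Their algorithm achieves the best trade-off down to $n^{-10}$, and we have not proved that it does so below that level.

Several regimes remain open. Parts (b) and (c) are matched only as $\delta\to0$. We do not determine the exponent when $T\asymp\log n$ and $RT\asymp n$, or for one run of length $T\asymp n$. Finally, $\lambda$ is fixed here, whereas Li et al. also allow $\lambda\downarrow1$ with $n$.

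## A Proof of auxiliary lemmas and claims

### A.1 Proof of Lemma 1

Implicit constants depend on $K$. We construct a law $\nu$ on the cube by a discrete analogue of the Föllmer drift. Let $\nu_0$ be the uniform law.

Order the coordinates with $H$ first. Block Cholesky factorization gives
$$\Sigma=(I+L)S(I+L)^\top,\qquad S=\operatorname{diag}\big(\Sigma_{HH},(s_i)_{i\notin H}\big)\succeq K^{-1}I,$$
where $L$ is strictly lower triangular and its rows in $H$ vanish.

We have $\Sigma_{ii}=1+O(\Pi_{ii})$ and $\sum_{j\ne i}\Sigma_{ij}^2=O(\Pi_{ii})$. So the Schur complement $s_i$ is $1+O(\Pi_{ii})$. Since $(LSL^\top)_{ii}=\Sigma_{ii}-s_i$ for $i\notin H$, row $i$ of $L$ has squared norm $O(\Pi_{ii})$.

Under $\nu$, generate the signs in order. Give $\xi_i$ the conditional mean $m_i$ obtained by clipping $(L\chi)_i$ to $[-1,1]$, where $\chi=\xi-m$. The $\chi_i$ are martingale differences bounded by $2$. By Azuma's inequality,
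$$\mathbb E_\nu(L\chi)_i^2=O(\Pi_{ii}),\qquad\mathbb E_\nu(L\chi)_i^4=O(\Pi_{ii}^2).$$
A sign with mean $m$ has relative entropy at most $m^2/2+m^4$. Since $\sum_{i\notin H}\Pi_{ii}^2\le hd$,
$$\mathrm{KL}(\nu\|\nu_0)\le\tfrac12\sum_{i\notin H}\mathbb E_\nu m_i^2+O(hd),\qquad\mathrm{KL}(\nu\|\nu_0)=O(d).$$

The clipping error $e=m-L\chi$ satisfies $|e_i|\le(L\chi)_i^2$, so $\mathbb E_\nu\|e\|^2=O(hd)$. Write $\xi=(I+L)(\chi+e')$ with $e'=(I+L)^{-1}e$. The vector $e'$ is predictable and vanishes on $H$, so $\mathbb E_\nu\chi^\top S^{-1}e'=0$. Also $e'^\top S^{-1}e'=e^\top\Sigma^{-1}e$. Hence
$$\mathbb E_\nu\xi^\top\Sigma^{-1}\xi=\operatorname{tr}(\Sigma_{HH})^{-1}+\sum_{i\notin H}\frac{1-\mathbb E_\nu m_i^2}{s_i}+O(hd).$$

Using $\|\xi\|^2=n$ and $\det\Sigma=\det S$, we obtain
$$\mathrm{KL}(\nu\|\nu_0)-\mathbb E_\nu\log f_\Sigma\le\frac\Delta2+\frac12\sum_{i\notin H}\Big[\log s_i+\frac1{s_i}-1+\Big(1-\frac1{s_i}\Big)\mathbb E_\nu m_i^2\Big]+O(hd).$$
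Each bracket is $O(\Pi_{ii}^2)$, so the right side is $\Delta/2+O(hd)$.

Let $\mathcal C=\{\|\Pi\xi\|^2\le\omega d\}$. The entropy inequality and (3) give $\mathbb E_\nu\|\Pi\xi\|^2=O(d)$. Thus $\nu(\mathcal C^c)=O(1/\omega)\le\frac12$. By (3) again, $\mathbb E_{\nu_0}f_\Sigma\le K^d$. The log-sum inequality on $\mathcal C$ and $\mathcal C^c$ now yields
$$-\nu(\mathcal C)\log\mathbb E_{\nu_0}[f_\Sigma\mathbf 1_{\mathcal C}]\le\Delta/2+O(hd)+\log2+\nu(\mathcal C^c)\,d\log K.$$
Dividing by $\nu(\mathcal C)\ge\frac12$ proves the lemma. ∎

### A.2 Proof of Lemma 2

The bounds on $B$ follow from $\|Y\|\le C$ and $\|x\|\le\|Yx\|+C\|Z^\top x\|$.

Put $X=(I-rN)(I-r'N)$, so that $Z^\top Y=XZ^\top$. Because $N$ is strictly triangular, $\det Y=\det X=1$. Therefore
$$\det B=\det(I+\eta Z^\top Y^{-1}Y^{-\top}Z)=\det(X^\top X+\eta I).$$
The matrix $X'=(I-N/r)(I-r'N)$ has determinant one and a bounded inverse. Moreover,
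$$X^\top X-r^2X'^\top X'=(r^2-1)(I-r'N)^\top(N^\top N-I)(I-r'N)\preceq o(1)I.$$
Hence $X^\top X+\eta I\preceq(r^2+C\eta)X'^\top X'$, which gives the determinant bound.

Since $B\succeq Y^\top Y$, we have $0\preceq\Gamma\preceq I$. The function $g(t)=\log\det(X^\top X+e^tI)$ is convex and nonnegative, with $g(0)\le CT$. Thus
$$\operatorname{tr}\Gamma=\eta\operatorname{tr}(Z^\top B^{-1}Z)=g'(\log\eta)\le\frac{g(0)}{\log(1/\eta)}.$$
Finally, $\|\Psi_H\|=o(1)$, so the rows of $Y$ indexed by $H$ agree with those of $I$ up to $o(1)$. This gives the last assertion. ∎

### A.3 Proof of Lemma 3

The density is a product of three factors. Below, errors of order $T^2/n$ and $\varepsilon_nT$ are absorbed into $o(T)$.

**The eigenvector.** Fix $u$. The matrix $\theta uu^\top+PWP$ has the law of $W$ given $Wu=\theta u$. By Bayes' rule, the likelihood ratio of its transcript is the null density of $Mu$ at $\theta u$ given the transcript, divided by the unconditional density.

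Given the transcript, $Z^\top Mu$ is known, which produces the factor $\boldsymbol\delta_0(F^\top u)=n^{T/2}\boldsymbol\delta_0(F^\top y)$. This factor is justified one query at a time. Given the earlier answers, the $k$-th constraint is affine in the $k$-th answer and linear in $u$. The co-area formula therefore allows us to integrate it in either variable, and only measurability of the run is needed.

For GOE noise in dimension $m$ with off-diagonal variance $1/n$, the product with a fixed vector $w$ has density
$$t\mapsto2^{-1/2}\Big(\frac n{2\pi\|w\|^2}\Big)^{m/2}\exp\Big(-\frac{n\|t\|^2}{2\|w\|^2}+\frac{n\langle t,w\rangle^2}{4\|w\|^4}\Big).$$
For the denominator take $m=n$, $w=u$ and $t=\theta u$. For the numerator take $m=n-T$, $w=(I-ZZ^\top)u$ and $t=\theta w-e/\sqrt n$, where $a=Z^\top y$ and $e=(\Psi-ZN)a$. Since $\|w\|^2=1-\|a\|^2/n$, the ratio is
$$(2\pi)^{T/2}\boldsymbol\delta_0(F^\top y)\exp\big(\tfrac12\|a\|^2-\tfrac12\|e\|^2+\tfrac\theta2\langle e,y\rangle+o(T)\big).$$

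On the constraint, $\Psi^\top y=(\Theta-D)a$. Hence
$$\|e\|^2=\|a\|^2-\|Na\|^2+o(T),\qquad\langle e,y\rangle=\theta\|a\|^2-2a^\top Na+o(T).$$
The exponent is therefore $\frac12\|\Theta a\|^2+o(T)$, which on the constraint equals $\frac12(\|y\|^2-\|Yy\|^2)+o(T)$.

**The remaining spike.** On $u^\perp$, the spike has strength $\mu$ and direction $Pv/\sqrt{1-q}$. The queries there are the columns of $PZ$, with Gram matrix $I-aa^\top/n$. Also $PMP=M-\theta uu^\top$. So the likelihood ratio for adding this spike is (5) with $(\lambda,\xi)$ replaced by $(\mu,x)$, up to a factor $e^{O(T^2/n)}$. It equals
$$\exp\big(\tfrac12(\|x\|^2-\|Y_\mu x\|^2)+o(T)\big).$$

**The prior of $u$.** We have $y=\sqrt q\,s+\sqrt{n(1-q)}\,\Pi g$, where $g$ is a uniform unit vector in $v^\perp$. In the range of $\Pi$, the vector $\Pi g$ has the law of $(I-ss^\top/n)^{1/2}g'$. Here $g'$ consists of $d$ coordinates of a uniform unit vector in $\mathbb R^{n-1}$, and has density proportional to $(1-\|g'\|^2)^{(n-d-3)/2}$. So $y$ has density
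$$(2\pi(1-q))^{-d/2}\exp\Big(-\frac{\|y-\sqrt q\,s\|^2}{2(1-q)}+o(T)\Big).$$
The main term of this exponent equals $\frac12(\|s\|^2-\|y\|^2-\|x\|^2)$. Multiplying the three factors proves the lemma. ∎

### A.4 Proof of inequality (11)

Let $A$ have $j$ columns. Given $A^\top\tilde v=y$, write $\tilde v=Ay+\varrho w$, where $\varrho^2=1-\|y\|^2$ and $w$ is a uniform unit vector orthogonal to $A$. Perturb $y$ uniformly in a ball of radius $\sqrt{j/n}$, and perturb $\varrho$ uniformly in $[\varrho,\varrho+1/n]$. This moves $\tilde v$ by $o(1)$.

The ball has volume $(2\pi/n)^{j/2}e^{O(j)}$. The unit sphere orthogonal to $A$ has area $(2\pi/n)^{(n-j)/2}e^{n/2+o(n)}$. So the perturbed vector has Lebesgue density at most $(n/2\pi e)^{n/2}\varrho^{-n}e^{o(n)}$.

Within distance $o(1)$ of $\mathcal A$, the density of $\mathcal N(0,\Sigma/n)$ is $(n/2\pi e)^{n/2}(\det\Sigma)^{-1/2}e^{o(n)}$. Under this Gaussian, the event $\|A'^\top x\|\ge t-o(1)$ has probability at most $e^{-nt^2/(2\|\Sigma\|)+o(n)}$. Compare the two densities, and use $-\log(1-a)\le a+a^2$ for $0\le a\le\frac12$. ∎

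## B Proof of Corollary 1

The lower bound is Theorem 1(a). For the upper bound we use the following results of Li et al. (2023, Section 3.2.2 and Appendix A.4). There are variables $g_k\sim\mathcal N(0,1/n)$, each independent of $v,x_1,\dots,x_k,g_1,\dots,g_{k-1}$. Outside an event of probability at most $n^{-10+o(1)}$, for $t=O(\log n)$:

- Until $|\alpha_t|$ first exceeds the order $n^{-1/4}$, $\ \alpha_{t+1}=\lambda\alpha_t+\lambda g_{t-1}+O(n^{-3/4}\log^4n)$.
- From then until $\varsigma$, $\ |\alpha_{t+1}|\ge\big(\lambda/\sqrt{1+\alpha_t^2}-o(1)\big)|\alpha_t|$.

We may also assume $\max_{k\le T}|g_k|\le C\sqrt{\log n/n}$. Once $\sqrt n|\alpha_t|\ge\log n$, these recursions force a crossing within $(1+o(1))\log n/(2\log\lambda)$ further steps. So $\varsigma>T$ requires $\sqrt n|\alpha_t|<\log n$ during the first $S=(\kappa-o(1))\log n/\log\lambda$ steps.

Split these steps into blocks of length $\ell=\lceil\sqrt{\log n}\rceil$. For a block starting at $t\ge2$, the first recursion then requires
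$$\sqrt n\,\Big|\lambda^\ell\alpha_t+\sum_{j=1}^\ell\lambda^jg_{t+\ell-1-j}\Big|\le2\log n.$$
Given the past, the sum is Gaussian with standard deviation at least $\lambda^\ell/\sqrt n$. This event therefore has conditional probability at most $2\lambda^{-\ell}\log n$. Multiplying over the blocks gives
$$\mathbb P_\lambda(\varsigma>T)\le n^{-\kappa+o(1)}+n^{-10+o(1)}.\qquad∎$$
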